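# On the optimal semilocal convergence rate of first derivative methods for holomorphic equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast an equation $x=T(x)$ in a complex Banach space can be solved from values of $T$ and $T'$. We assume that $T$ is holomorphic, maps a bounded convex neighborhood of the starting point into itself, and leaves invariant a sufficiently small closed convex set containing that point. The last condition holds if a solution is close enough. No Lipschitz or invertibility condition is imposed. We construct a method for which $N$ evaluations reduce the residual to $O(\exp(-cN^{1/\rho}))$, where $\rho=1.3247\ldots$ is the real root of $\rho^3=\rho+1$. We prove that the exponent $1/\rho$ is optimal among deterministic methods that work in every dimension and are not told the invariant sets. In particular, no such method converges linearly, uniformly over the class. If $T$ maps the neighborhood into itself with margin $\gamma$, then $O(\log^{\rho}(1/\gamma))$ evaluations produce a point from which the four step method of Xiao and Yin converges with order seven.

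**Keywords:** Banach space; semilocal convergence; holomorphic operator; optimal iterative method.

**MSC:** 65J15, 47H10, 46G20, 65Y20.

## 1. Introduction and Preliminaries

We consider the problem of approximating a solution $x^*$ of
$$F(x)=0, \tag{1}$$
where $F$ maps an open subset of a Banach space $X$ into a Banach space $Y$. A typical high order method for (1) is that of Xiao and Yin [2]:
$$
\begin{aligned}
y_n&=x_n-\tfrac12F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-F'(y_n)^{-1}F(x_n),\\
w_n&=z_n-\big(2F'(y_n)^{-1}-F'(x_n)^{-1}\big)F(z_n),\\
x_{n+1}&=w_n-\big(2F'(y_n)^{-1}-F'(x_n)^{-1}\big)F(w_n).
\end{aligned}\tag{2}
$$
It has order seven and uses only $F$ and $F'$. Regmi, Argyros, George and Argyros [1] studied its semilocal convergence, on the principle that the hypotheses should not involve derivatives absent from the method. Like the Kantorovich theorem and its refinements [3, 4], their analysis requires an invertible derivative and small Lipschitz constants.

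Over the complex field one can dispense with conditions on the derivative altogether. We do so, and ask for the best rate that any method using $F$ and $F'$ can then guarantee. Fix an isomorphism $A:Y\to X$ and put $T=I-AF$, so that (1) becomes $x=T(x)$. We assume that $T$ is holomorphic and leaves invariant two convex sets containing $x_0$: a bounded neighborhood $D$ and a small closed set $K$.

For example, let $X=\mathbb C^2$ and $T(u,v)=(u+v^2/8,\,v/2)$. Then $\|T(x)\|\le\|x\|$ for $\|x\|<2$, so the assumptions hold for every $x_0$ near the origin. But $F'$ is singular everywhere, so method (2) is not defined.

Let $\rho=1.3247\ldots$ be the real root of $\rho^3=\rho+1$. Under these assumptions we prove that the optimal residual after $N$ evaluations is
$$\exp\big(-N^{1/\rho+o(1)}\big),\qquad 1/\rho=0.7548\ldots \tag{3}$$
The upper bound holds in every complex Banach space. The lower bound holds for all deterministic methods that are not given $D$ and $K$, on Euclidean spaces whose dimension grows with $N$.

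The rates known over the real field are algebraic. For nonexpansive maps on Hilbert space the Halpern iteration has residual $O(1/N)$ [7], and Jang and Ryu [8] proved that derivatives of any fixed order do not improve the worst case. For monotone equations, values and Jacobians give $N^{-5/2}$ under a Lipschitz first derivative [9] and $N^{-4}$ under a Lipschitz second derivative [10], up to logarithms. For holomorphic maps the basic result is the Earle–Hamilton theorem [5]. Iteration counts derived from it grow like a power of the inverse margin; see [11] for an application where this is the bottleneck. Chains of Kantorovich balls are used in [12] for scalar holomorphic equations. We have not found either half of (3) in the literature.

Several of our tools are standard. Resolvents of holomorphic self-maps of convex domains are treated in [6], and continuation by extrapolation and Newton correction in [13]. Hiding directions orthogonal to earlier queries goes back to Nemirovsky and Yudin [14] and is also used in [8]. The new elements are the double recursion in Proposition 1 and the matching construction in Proposition 2.

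We write $U(x,r)$ and $U[x,r]$ for open and closed balls. An *evaluation* returns $T(x)$ and $T'(x)$ at one point. Only evaluations are counted; linear algebra is free. We use the Cauchy estimates, the Schwarz lemma, Vitali's theorem, and the following result.

**Earle–Hamilton theorem [5].** *Let $D$ be a bounded domain in a complex Banach space. If $S:D\to D$ is holomorphic and $S(D)$ has positive distance from $\partial D$, then $S$ has exactly one fixed point, and the iterates of $S$ converge to it from every point of $D$.*

Section 2 contains the method and Section 3 the lower bound.

## 2. Convergence

Let $R\ge1$ and $0<\eta<1$. After scaling, our conditions $(A)$ are:

$(A_1)$ $X$ is a complex Banach space and $D$ is an open convex set with $U(x_0,1)\subset D\subset U(x_0,R)$.

$(A_2)$ $T:D\to D$ is holomorphic.

$(A_3)$ There is a closed convex set $K$ with $x_0\in K\subset U[x_0,\eta]$ and $T(K)\subset K$.

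We take $x_0=0$. In this section $C$ denotes constants depending only on $R$, and "small" means smaller than such a constant. Let $\mathcal S(\gamma)$ be the set of holomorphic $S:D\to D$ with $S(D)+U(0,\gamma)\subset D$. For the sake of the recursion, **evaluations of a map in $\mathcal S(\gamma)$ may have errors of norm at most $\gamma^{120}$.**

**Lemma 1.** *Let $\gamma$ be small and let $S\in\mathcal S(\gamma)$ have fixed point $p$.*

*(a) We have $\|(I-S'(p))^{-1}\|\le2R/\gamma$. For $\|v\|<\gamma$, the fixed point of $S+v$ is within $2R\|v\|/\gamma$ of $p$.*

*(b) If $\|p\|\le3/4$ and a point of $U[p,\gamma^3]$ is known, then a bounded number of evaluations in that ball give $p$ and $(I-S'(p))^{-1}$ within $\gamma^{100}$.*

*(c) If $\|p\|\le1/2$ and $\|u-p\|\le\varepsilon\le1/(16R)$, there is a closed convex $S$-invariant set $K'$ with $u\in K'\subset U[u,5R\varepsilon]$. This holds for any holomorphic self-map of $D$ fixing $p$.*

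**Proof.** (a) By the Earle–Hamilton and Vitali theorems, the fixed point of $S+v$ is holomorphic in $v\in U(0,\gamma)$. By uniqueness, this function is a local inverse of $I-S$. Apply the Cauchy estimate and the Schwarz lemma.

(b) The operator $S''$ is bounded by $C$ on $U[0,7/8]$. So an inexact Newton step takes an error $e\le\gamma^3$ to at most $C(e^2+\gamma^{120})/\gamma$. It therefore takes $e/\gamma^2$ to at most $\max\{(e/\gamma^2)^2,\gamma^{116}\}$. Seven steps give $e\le\gamma^{118}$. One more evaluation gives the inverse within $C\gamma^{116}$.

(c) Let $K'$ be the closure of the set of values $g(2\varepsilon)$, where $g$ ranges over holomorphic maps from the unit disc to $D$ with $g(0)=p$. This family is convex and is preserved by $g\mapsto S\circ g$. It contains $g(\zeta)=p+\zeta(u-p)/(2\varepsilon)$, so $u\in K'$. The Schwarz lemma gives $K'\subset U[p,4R\varepsilon]$. □

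For $\lambda\ge1$ and $y\in D$, let $G_\lambda(y)$ be the fixed point of
$$S_{\lambda,y}=\frac{y+\lambda S}{1+\lambda}.$$
Thus $x=G_\lambda(y)$ if and only if $x+\lambda(x-S(x))=y$. The resolvent $G_\lambda$ is a holomorphic self-map of $D$, and it preserves every closed convex $S$-invariant subset of $D$. If $\|y\|\le3/4$, then $S_{\lambda,y}\in\mathcal S(\gamma)$ and
$$G_\lambda'(y)=\frac1{1+\lambda}\Big(I-S_{\lambda,y}'(G_\lambda(y))\Big)^{-1},\qquad\|G_\lambda'(y)\|\le4R. \tag{4}$$
The next lemma evaluates $G_\lambda$ at a cost that depends on the accuracy requested, but not on $\lambda$.

**Lemma 2.** *Let $\eta$ be small, $\gamma^3\le\eta$, $\gamma^7\le\varepsilon\le\eta$ and $S\in\mathcal S(\gamma)$. Suppose that $y$, $y'$ and $G_\lambda(y)$ lie in $U[0,1/2]$, that $\|y'-y\|\le2\eta^{1/3}$, and that $G_\lambda(y)$ is known within $\gamma^4$. Then $C\log\varepsilon/\log\eta$ evaluations, all within $C\eta$ of $G_\lambda(y)$, give $G_\lambda(y')$ and $G_\lambda'(y')$ within $\varepsilon$.*

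**Proof.** Put $\beta=\eta^{1/4}$, $y_\zeta=y+\zeta(y'-y)/\beta$ and $g(\zeta)=(G_\lambda(y_\zeta),G_\lambda'(y_\zeta))$. Both components of $g$ are holomorphic and bounded by $4R$ on the unit disc. We want $g(\beta)$.

Let $k$ be the least power of two with $20R\beta^k\le\varepsilon$. Then $k\le C\log\varepsilon/\log\eta$ and $\beta^k\ge(\varepsilon/20R)^2\ge\mu:=\gamma^{16}$. For $m=1,2,4,\dots,k$, take $m$ equally spaced nodes on the circle of radius $t_m=\mu^{4/m}$. Note that $t_m\le\beta^4=\eta$.

Suppose $g$ is known at these nodes within $\mu^6$. Let $P_m$ be the polynomial of degree less than $m$ interpolating these data. For $t_m\le|\zeta|\le1/2$, the interpolant of $\zeta^i$ has modulus at most $|\zeta|^i$. Since $m\mu^2\le k\beta^{2k}\le1$, we get
$$\|P_m(\zeta)-g(\zeta)\|\le16R|\zeta|^m+m\mu^6(|\zeta|/t_m)^m\le20R|\zeta|^m. \tag{5}$$

On the circle of radius $t_{2m}$, the right side equals $20R\mu^2\le\gamma^3$. So Lemma 1(b) and (4) give $g$ within $\gamma^{100}\le\mu^6$ at the next $2m$ nodes, with boundedly many evaluations per node. For the first node, start from the known approximation to $G_\lambda(y)$. There are fewer than $2k$ nodes in all, and $P_k(\beta)$ has the required accuracy by (5). □

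**Proposition 1.** *There are $\eta_0>0$ and $C_0$, depending only on $R$, with the following property. Let $0<\eta\le\eta_0$, $\|z\|+\eta^{1/4}\le1/2$, $n>0$, $\gamma=\eta^n$ and $S\in\mathcal S(\gamma)$. Suppose $K$ is closed, convex and $S$-invariant, with $z\in K\subset U[z,\eta]$. Then at most $C_0n^\rho$ evaluations, all in $U[z,\eta^{1/3}]$, give the fixed point $p$ of $S$ within $\gamma^3$.*

**Proof.** We have $p\in K$. If $n\le1/3$, return $z$. For $n>1/3$ we use induction; every recursive call will have parameter at most $1/3$ or at most $n/2$. We use two numbers $j$ and $k$, fixed below, such that
$$2\le k\le6n,\qquad\text{and either } j=1/3\text{ or }1/3<j\le n/20 .$$

The method maintains $\lambda\ge1$ and points $x,y$ with
$$\|y-z\|\le\eta^{1/2},\qquad\|x-G_\lambda(y)\|\le\gamma^4. \tag{6}$$
Initially $\lambda=1$, $x=z$, and $y$ is the computed value of $2z-S(z)$. Since $G_\lambda(z)\in K$, conditions (6) imply $\|G_\lambda(y)-z\|\le C\eta^{1/2}$. So Lemma 2 applies to every $y'\in U[z,\eta^{1/3}]$.

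Put $\vartheta=2\eta^j$. The following three steps replace $\lambda$ by $\lambda/\vartheta$.

*Step 1: solve a better conditioned equation for the resolvent.* The map
$$\widehat S=\vartheta z+(1-\vartheta)G_\lambda$$
belongs to $\mathcal S(\eta^j)$ and preserves $K$. Let $w\in K$ be its fixed point. Apply the proposition to $\widehat S$, with the same $z$, $\eta$ and $K$, and with parameter $j$. We obtain $\widetilde w$ with $\|\widetilde w-w\|\le\eta^{3j}$.

If $j=1/3$, this requires no evaluation. Otherwise it requires at most $C_0j^\rho$ evaluations of $\widehat S$, with accuracy $\eta^{120j}\ge\gamma^6$. By Lemma 2, each costs at most $Cj$ evaluations of $S$.

*Step 2: compute $\widetilde x=G_\lambda(\widetilde w)$ accurately.* We have $\|\widetilde x-z\|\le C\eta$. Lemma 2 gives, at cost $Ck$, a point $u$ within $\eta^k/(5R)$ of $\widetilde x$. By Lemma 1(c), the map $S_{\lambda,\widetilde w}\in\mathcal S(\gamma)$ has a closed convex invariant set $K'$ with $u\in K'\subset U[u,\eta^k]$. Also
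$$\|u\|+\eta^{k/4}\le\|z\|+C\eta+\eta^{1/2}\le1/2 .$$
Apply the proposition to $S_{\lambda,\widetilde w}$ with $u,\eta^k,K'$ in place of $z,\eta,K$. Its parameter is $n/k$. Then apply Lemma 1(b). We obtain a new point $x$ within $\gamma^{100}$ of $\widetilde x$.

*Step 3: update.* Put $\widetilde y=\widetilde x+(\widetilde w-\widetilde x)/\vartheta$. The same expression formed with $w$ and $G_\lambda(w)$ equals $z$. Hence
$$\|\widetilde y-z\|\le C\eta^{3j}/\vartheta\le C\eta^{2/3}.$$
Moreover $\widetilde x+(\lambda/\vartheta)(\widetilde x-S(\widetilde x))=\widetilde y$, so $\widetilde x=G_{\lambda/\vartheta}(\widetilde y)$. Since $\vartheta\ge\gamma$, the computable point $y=x+(\widetilde w-x)/\vartheta$ is within $\gamma^{99}$ of $\widetilde y$. By (4), conditions (6) hold for $\lambda/\vartheta$.

All evaluations in these steps lie within $C\eta^{1/2}\le\eta^{1/3}$ of $z$. We stop when $\lambda\ge\gamma^{-5}$. Since $\vartheta\le\eta^{j/2}$, this takes at most $11n/j$ cycles. Then $G_\lambda(y)$ is the fixed point of $S+v$, where $v=(y-G_\lambda(y))/\lambda$ has norm at most $\gamma^5$. Lemma 1(a) and (6) give $\|x-p\|\le\gamma^3$.

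It remains to count. For $n\le n_0$, take $j=1/3$ and $k=6n$. Both recursive calls are then free, and the cost is at most $Cn^2$. For $n>n_0$, take
$$j=\alpha n^{1-1/\rho},\qquad k=\alpha' n^{1/\rho^2}.$$
Since $1/\rho+1/\rho^2=\rho$, the cost is at most
$$\frac{11n}{j}\Big(CC_0j^{1+\rho}+Ck+C_0(n/k)^\rho\Big)=11\Big(CC_0\alpha^\rho+\frac{C\alpha'}{\alpha}+\frac{C_0}{\alpha(\alpha')^{\rho}}\Big)n^\rho .$$
Choose $\alpha$ small, and then $\alpha'$ large, so that the first and third terms each contribute at most $C_0n^\rho/3$. Next choose $n_0$ so that $j$ and $k$ are admissible for $n>n_0$. Finally choose $C_0$ large enough to cover the middle term and the case $n\le n_0$. □

We can now state the semilocal convergence result.

**Theorem 1.** *Suppose conditions $(A)$ hold with $\eta\le\eta_0(R)$. For $0<\varepsilon\le1/2$, at most $C\log^\rho(1/\varepsilon)$ evaluations give a point $x$ with $\|x-T(x)\|\le\varepsilon$. The method uses $x_0$, $R$ and $\varepsilon$, but not $D$, $K$ or the norm.*

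**Proof.** We may take $\eta=\eta_0$. The map $S=(1-\gamma)T$ belongs to $\mathcal S(\gamma)$ and preserves $K$. Its fixed point $p$ satisfies $\|p-T(p)\|\le R\gamma$. Proposition 1 with $z=0$ gives $x$ within $\gamma^3$ of $p$, so $\|x-T(x)\|\le C\gamma$. Take $\gamma$ to be a small multiple of $\varepsilon$. □

**Theorem 2.** *Suppose in addition that $T\in\mathcal S(\gamma)$ with $\gamma$ small. Then (1) has exactly one solution $x^*$ in $D$. At most $C\log^\rho(1/\gamma)$ evaluations give a point from which the iterates of (2) are well defined and satisfy*
$$\|x_n-x^*\|\le\gamma^{\,2+7^n}.$$

**Proof.** The Earle–Hamilton theorem gives $x^*\in K$, and Proposition 1 gives a starting point within $\gamma^3$ of it. Translate $x^*$ to $0$ and replace $F$ by $F'(0)^{-1}F$, which does not change (2). Lemma 1(a) gives $\|F'(x)-I\|\le C\gamma\le1/10$ on $U(0,\gamma^2)$.

Write $F(x)=M_xx$ with $M_x=\int_0^1F'(tx)\,dt$. For $x,y\in U(0,\gamma^2)$ we have $\|I-F'(y)^{-1}M_x\|\le2/9$. Hence the substeps of (2) satisfy
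$$\|y\|\le\tfrac{11}{18}\|x\|,\quad\|z\|\le\tfrac29\|x\|,\quad\|w\|\le\tfrac23\|z\|,\quad\|x_+\|\le\tfrac23\|w\|.$$
So $x\mapsto x_+$ is a holomorphic self-map of $U(0,\gamma^2)$.

As $x\to0$ we have $y=x/2+O(\|x\|^2)$. Therefore $F'(y)=M_x+O(\|x\|^2)$ and $2F'(y)^{-1}-F'(x)^{-1}=I+O(\|x\|^2)$. It follows that $z$, $w$ and $x_+$ vanish to orders at least $3$, $5$ and $7$. The Schwarz lemma gives $\|x_+\|/\gamma^2\le(\|x\|/\gamma^2)^7$, and the estimate follows by induction. □

**Remark 1.** (1) By Lemma 1(c), condition $(A_3)$ holds for small $\eta$ whenever $T$ has a fixed point within $\eta/(5R)$ of $x_0$. That fixed point may be singular or non-isolated.

(2) The choice $j=1/3$, $k=6n$ is ordinary continuation with a high order predictor, and it costs $O(n^2)$. The smaller exponent comes from the two recursive calls.

## 3. Optimality

In this section a *method* is any deterministic rule that chooses each point from the results of earlier evaluations. It may depend on $X$ and on the number of evaluations allowed, but it is not given $D$ or $K$.

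**Theorem 3.** *Let $0<\eta<1$ and $\epsilon>0$. For every large $N$ there is a finite dimensional complex Euclidean space $X$ with the following property. Consider any method that makes $N$ evaluations in $U(0,2)$ and returns $\widehat x\in U(0,2)$. Then there is a polynomial map $T$, satisfying $(A)$ with $x_0=0$, $R=2$ and this $\eta$, such that*
$$T\in\mathcal S(\gamma),\qquad\|\widehat x-T(\widehat x)\|\ge\gamma,\qquad\|\widehat x-x^*\|\ge N^{-4},$$
*where $\gamma=\exp(-N^{1/\rho+\epsilon})$ and $x^*$ is the fixed point of $T$ in $D$.*

Thus the exponent $\rho$ cannot be lowered in Theorem 1, or in the cost of reaching the accuracy in Theorem 2.

The map $T$ will be assembled from hidden variables that relax at very different rates. A new variable can be concealed whenever some polynomial vanishes at all queries so far, equals one at the solution, and is large only through faster variables. We shall keep such polynomials available for as long as possible.

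We work in $U(0,1/2)$ and dilate by $4$ at the end. The queries are $x^1,\dots,x^N$, and $x^{N+1}=\widehat x$.

**Notation.** Fix an integer $h\ge1$ and put $\tau=N^4$. Constants in $O(\cdot)$ depend only on $h$. We shall create $O(N)$ variables $\xi_i$. Each has a *level* $\ell_i\ge0$ and is a polynomial function of $x$, with $|\xi_i|\le1$ on $U(0,1/2)$. Higher levels will relax more slowly.

For a polynomial $f$ in the existing variables, $\|f\|$ is its maximum on the closed unit polydisc, and $f|_\ell$ is obtained by setting all variables of level less than $\ell$ equal to zero. For a set $W$ of times, $\mathcal I(W)$ is the ideal of polynomials vanishing at $x^t$ for all $t\in W$. We write $\mathcal I_t=\mathcal I(\{1,\dots,t\})$. Define the classes
$$\mathcal B(a)=\{f:\|f\|\le\tau^{O(a)}\},$$
$$\mathcal P(\ell,w)=\{f:\ f|_\ell=0,\ \ \|f|_{\ell'}\|\le\tau^{O(w+\ell-\ell')}\text{ for all }\ell'<\ell\}.$$
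An inclusion between classes means that the implied constants on the right depend only on those on the left and on $h$. Directly from the definitions,
$$\mathcal B(w)\,\mathcal P(\ell,w)\subset\mathcal P(\ell,w),\qquad\mathcal P(\ell,w)\subset\mathcal P(\ell',0)\ \text{ if }\ \ell'\ge\ell+w/4. \tag{7}$$

**Adding a variable.** The levels used will depend only on $h$ and $N$. Let $X$ be an orthogonal sum of Euclidean spaces, one for each level, each of dimension greater than $N+1$ plus the number of variables. Let $L$ act on the summand of level $\ell$ as multiplication by $r_\ell=\tau^{-2\kappa\ell}/4$, where $\kappa$ is specified in (9).

At time $t$, after $x^t$ is announced and before it is answered, we may add a variable of level $\ell$ provided that we have
$$Z+p\in\mathcal I_{t-1},\qquad p\in\mathcal P(\ell,0),\qquad Z=Z|_\ell,\qquad Z(0)=1,\qquad\|Z\|\le\Lambda. \tag{8}$$
Choose a unit vector $e$ in the summand of level $\ell$, orthogonal to $x^1,\dots,x^t$ and to all vectors chosen before. Put
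$$v=\frac1{4\tau\Lambda^2},\qquad\psi=vZ^2,\qquad g=v(Z+p)^2,\qquad\xi=\langle x,e\rangle-\psi .$$
Then $g|_\ell=\psi$ and
$$\|g|_{\ell'}\|\le\tau^{-1+\kappa(\ell-\ell')}\qquad(\ell'\le\ell), \tag{9}$$
where $\kappa$ is twice a common bound for the implied constants in (8). We shall see that this bound depends only on $h$. The choice of $e$ gives
$$\sigma:=Z^2+\xi/v=\langle x,e\rangle/v\in\mathcal I_t. \tag{10}$$

With one term for each variable, and $r_i:=r_{\ell_i}$, define
$$T(x)=x-Lx+\sum_ir_i\,g_i\,e_i. \tag{11}$$
By (8), a term added at time $t$ vanishes, together with its derivative, at $x^1,\dots,x^{t-1}$. So we may answer each query using only the terms added so far, and all answers are correct for the final $T$.

**Lemma 3.** *Let $r$ be the smallest eigenvalue of $L$, and put $\Xi(x)=x-\sum\psi_ie_i$. For large $N$, the sets*
$$D=\{x\in U(0,\tfrac12):\|\Xi(x)\|<\tfrac38\},\qquad K=\{x\in U(0,\tfrac12):\|\Xi(x)\|\le\|\Xi(0)\|\}$$
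*are convex and $T$-invariant, $K$ is closed, $U(0,1/4)\subset D$ and $K\subset U[0,\eta/4]$. Moreover $T(D)+U(0,r/16)\subset D$, the point $x^*=\sum v_ie_i$ is fixed, and $\|x-T(x)\|\ge r\|\Xi(x)\|/2$ on $U(0,1/2)$.*

**Proof.** By induction on $i$, the function $\psi_i$ depends only on the coordinates $\langle x,e_k\rangle$ with $r_k\le r_i$, and $|\psi_i|\le1/\tau$ when these have modulus at most $3/4$. By the Cauchy estimates, $\Xi-I$ and its first two derivatives tend to zero uniformly on $U(0,1/2)$ as $N\to\infty$. So $\|\Xi\|^2$ is convex there, and the assertions on the shape of $D$ and $K$ follow.

Put $u=L^{1/2}\Xi(x)$. Pass from $g_i$ to $\psi_i$ by setting the variables of each lower level to zero in turn, starting with the lowest. The Schwarz lemma and (9) give
$$\sqrt{r_i}\,|g_i-\psi_i|\le\frac2\tau\sum_k\sqrt{r_k}\,|\xi_k| .$$
Since $x-T(x)=L\big(\Xi(x)-\sum(g_i-\psi_i)e_i\big)$, we obtain
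$$x-T(x)=L^{1/2}(u+u'),\qquad\|u'\|=o(1)\|u\|.$$
This proves the residual bound, and shows that $T(D)\subset U(0,1/2)$. It also shows that the zero $x^*$ of $\Xi$ is fixed.

For $x\in D$, the Cauchy estimates now give
$$|\psi_i(T(x))-\psi_i(x)|\le O(1/\tau)\max_{r_k\le r_i}|\langle x-T(x),e_k\rangle|\le O(1/\tau)\sqrt{r_i}\,\|u\|.$$
Hence $\Xi(T(x))=\Xi(x)-L^{1/2}(u+u'')$ with $\|u''\|=o(1)\|u\|$. Since $\|L\|\le1/4$,
$$\|\Xi(T(x))\|^2\le\|\Xi(x)\|^2-\|u\|^2\le(1-r)\|\Xi(x)\|^2 .$$
This gives the invariance. It also gives the margin, because $\Xi$ is $2$-Lipschitz. □

We next prove two algebraic lemmas. For a radius $0<\delta\le1/4$, write
$$\delta(t)=\delta\Big(2-\frac t{N+1}\Big).$$

**Lemma 4.** *Let $\Sigma$ be a set of at most $h$ variables. For $s\in\Sigma$, let $q_s(\xi_s)$ be monic of degree at most $k_s$, with all roots of modulus at most $\delta_s(t)$. Suppose $\delta_s\ge\tau^{-O(a_s)}$, $a_s\ge1$ and $a_sk_s\le a$. Let $Z\in\mathcal B(a)$ be a polynomial in these variables with $|Z|\ge\tau^{-O(a)}$ on the polydisc $|\xi_s|\le\delta_s(t-\frac12)$. Then there is $\nu\in\mathcal B(a)$ with $\nu Z-1\in\sum_sq_s\mathcal B(a)$.*

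**Proof.** On a disc of radius $\delta'>|\lambda|$, the operator $f\mapsto(f-f(\lambda))/(\xi-\lambda)$ has norm at most $2/(\delta'-|\lambda|)$. Let $\nu$ be the tensor product Hermite interpolant of $1/Z$ at the roots of the $q_s$. Its Newton coefficients arise from at most $k_s$ such operations in $\xi_s$, each of norm $\tau^{O(a_s)}$. Hence $\nu\in\mathcal B(a)$.

The polynomial $\nu Z-1$ has zero remainder on successive division by the $q_s$. On the unit polydisc, each linear division has norm at most $4$. So the quotients belong to $\mathcal B(a)$. □

Say that a class $\mathcal L$ has *rank at most $m$* if there are linear maps $P$, from polynomials to a Euclidean space of dimension at most $m$, and $E$, from that space to polynomials, such that
$$\|P\|,\|E\|\le\tau,\qquad f-EPf\in\mathcal L\quad\text{uniformly for }\|f\|\le1 .$$
The ideal $\mathcal I(W)$ has rank at most $|W|$. To see this, take an Auerbach basis of the quotient by $\mathcal I(W)$ and lift its vectors to polynomials of norm at most $2$.

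The following lemma is the counterpart of Lemma 2. It says that information gathered away from the hyperplane $\xi=0$ is worth $j$ times less on it.

**Lemma 5.** *Let $a,j,k\ge1$ with $aj,ak\le b$. Let $\mathcal L$ be a class of rank at most $m\le k$, closed under sums of at most $\tau$ terms and under multiplication by $\mathcal B(b)$. Suppose $\mathcal L$ contains a polynomial $\varphi(\xi)$ in one variable, of degree at most $k$, with $\varphi(0)=1$ and no zeros in $|\lambda|<\delta$, where $1\ge\delta\ge\tau^{-O(a)}$. Then $\mathcal L+\xi\mathcal B(aj)$ has rank at most $m/j$.*

**Proof.** Let $H=P\xi E$, so that $\|H\|\le\tau^2$. Congruences below are modulo $\mathcal L$, for vectors of norm $\tau^{O(b)}$. We have $EHu\equiv\xi Eu$. Iterating gives
$$E\varphi(H)u\equiv\varphi(\xi)Eu\equiv0 .$$

Let $V$ be the sum of the generalized eigenspaces of $H$ for eigenvalues of modulus at most $\delta/2$. On the circle $|\lambda|=3\delta/4$ we have $|\varphi(\lambda)|\ge4^{-k}$. The resolvent of $H|_V$ has norm $\tau^{O(ak)}$ there, by the determinant bound for an inverse. Cauchy's formula gives $\|(\varphi(H)|_V)^{-1}\|\le\tau^{O(ak)}$. Hence $Eu\equiv0$ for $u\in V$.

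Let $H_1$ be the compression of $H$ to $V^\perp$. Then $|\det H_1|\ge(\delta/2)^m$, and its singular values are at most $\tau^2$. So at most $m/j$ of them are smaller than $(\delta/2\tau^2)^j$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding left singular vectors. Every $u$ can be written as
$$u=\Pi u+Hu_1+u_2,\qquad u_2\in V,\qquad\|u_1\|,\|u_2\|\le\tau^{O(aj)}\|u\|.$$
For $u=Pf$ this gives $f\equiv E\Pi Pf+\xi Eu_1$, as required. □

**Nodes.** A *node* consists of numbers $\ell\ge0$ and $b\ge a\ge1$, an integer $d\ge1$, an interval of times $t_0\le t\le t_1$, and a set $\Sigma$ of existing variables of levels at least $\ell+b$. Each $s\in\Sigma$ carries a number $b_s\ge b$ and numbers $a_s,k_s,\delta_s$ as in Lemma 4.

At each of its times $t$, after the variables due at that time have been added, the node is supplied with polynomials $q_s$ as in Lemma 4 and with a polynomial $Z_t$ in the variables of $\Sigma$. The $q_s$ may depend on $t$. Put
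$$\mathcal E_t=\mathcal P(\ell,b)+\sum_{s\in\Sigma}q_s\mathcal B(b_s).$$
This class is closed under multiplication by $\mathcal B(b)$. We require:

$(N_1)$ $Z_t(0)=1$, $Z_t\in\mathcal B(a)$, and $|Z_t|\ge\tau^{-O(a)}$ on the polydisc $|\xi_s|\le\delta_s(t+\frac12)$.

$(N_2)$ $Z_t\mathcal E_t\subset\mathcal I_t+\mathcal P(\ell,b)$.

$(N_3)$ $1\in(\mathcal I_{t_0}\cap\mathcal B(b))+\mathcal E_t$.

$(N_4)$ For every $W\subset(t_0,t]$, the class $\mathcal I(W)+\mathcal E_t$ has rank at most $|W|/d$.

The node *succeeds* if, by adding variables with levels in $[\ell,\ell+b)$ at times in $(t_0,t_1]$, we can ensure that
$$1\in\mathcal I_t+\mathcal E_t+\mathcal P(\ell+b,b)\qquad(t_0\le t\le t_1). \tag{12}$$

Define
$$\rho_0=0,\qquad\rho_{i+1}=1+\Big(\frac{\rho_i}{1+\rho_i}\Big)^2 .$$
The function in this recursion is increasing, and its fixed point equation is $x^3=x+1$. Hence $\rho_i$ increases to $\rho$.

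**Proposition 2.** *For $0\le i\le h$ there is $c_i>0$ such that every node with $|\Sigma|\le h-i$ and*
$$t_1-t_0<d\max\{1,\,c_i(b/a)^{\rho_i}\}$$
*succeeds, adding fewer than $2^i$ variables at each time. The implied constants in (8) and (12) depend only on $h$ and on those in the definition of the node.*

**Proof.** Suppose first that $t_1-t_0<d$. Then the rank in $(N_4)$ is zero, so $1\in\mathcal I((t_0,t])+\mathcal E_t$. Multiply this by the element of $\mathcal I_{t_0}\cap\mathcal B(b)$ in $(N_3)$. We get $1\in\mathcal I_t+\mathcal E_t$. This settles $i=0$, with $c_0=1$.

Assume the assertion for $i$, and consider a node with $|\Sigma|\le h-i-1$. Put $n=b/a$ and $\theta=\rho_i$. By taking $c_{i+1}$ small, we may assume that $n$ is large. Choose positive integers
$$j=\lceil n^{\theta/(1+\theta)^2}\rceil,\qquad k=\max\{1,\lfloor c\,n^{\theta/(1+\theta)}\rfloor\}.$$
For a small constant $c>0$,
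$$k\le n/4,\qquad k\le\max\{1,c_i(n/4k)^\theta\},\qquad k\le j\max\{1,c_ij^\theta\}. \tag{13}$$

Divide the times after $t_0$ into consecutive blocks of $kd$ times. We shall handle $\lfloor n/(6j)\rfloor$ blocks. This suffices, because $nk/j$ is at least a constant multiple of $n^{\rho_{i+1}}$.

Put $w=aj$, and give the block with index $\beta=0,1,\dots$ the level $\ell^\beta=\ell+b/2+3w\beta$. We show that throughout this block
$$1\in\mathcal I_t+\mathcal E_t+\mathcal P(\ell^\beta+2w,\,w). \tag{14}$$
By (7), this implies (12).

*Step 1: add one variable.* Let $t'$ be the first time of the block, and put $Z=Z_{t'-1}$. Multiply by $Z$ the relation (14) from the previous block at time $t'-1$, or the relation $(N_3)$ if $\beta=0$. By $(N_2)$ and (7),
$$Z\in\mathcal I_{t'-1}+\mathcal P(\ell^\beta,0).$$
So (8) holds with $\Lambda=\tau^{O(a)}$. Add a variable $\xi$ of level $\ell^\beta$, and let $\sigma=Z^2+\xi/v\in\mathcal I_{t'}\cap\mathcal B(a)$ be as in (10).

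By $(N_1)$ we can choose $\delta$, with $1/4\ge\delta\ge\tau^{-O(a)}$, such that
$$|\sigma|\ge\tau^{-O(a)}\quad\text{when }|\xi|\le2\delta\text{ and }|\xi_s|\le\delta_s(t'-\tfrac12)\ \ (s\in\Sigma). \tag{15}$$

We now run two nodes simultaneously during the block, both starting at $t'$. The first deals with information gathered near $\xi=0$, and the second with the rest.

*Step 2: the near node.* Let $t$ be a time in the block. The class $\mathcal I((t',t])+\mathcal E_t$ has rank less than $k$. So the corresponding map $P$ annihilates a polynomial $\chi(\xi)$ of degree at most $k$ and norm one, and $\chi$ belongs to that class.

Factor $\chi=\omega q\varphi$. Here $\omega$ is a constant, $q$ is monic and carries the roots of modulus at most $\delta(t)$, and $\varphi(0)=1$. Since $\|q\|\le2^k$ and $\|\varphi\|\le(1+1/\delta)^k$, we have $|\omega|\ge\tau^{-O(ak)}$. Hence
$$q\varphi\in\mathcal I((t',t])+\mathcal E_t. \tag{16}$$

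The near node has parameters $(\ell,\,b/4,\,ak,\,d)$ in place of $(\ell,b,a,d)$. Its set of variables is $\Sigma$ together with $\xi$. The variable $\xi$ carries the numbers $b,a,k,\delta$ and the polynomial $q$. The multiplier of this node is $Z_t\sigma\varphi$, and its error class is $\mathcal E_t+q\mathcal B(b)$. We check the four conditions.

- $(N_1)$ follows from the same condition for $Z_t$, from (15), and from the bound $|\varphi|\ge(4N+4)^{-k}$ on $|\xi|\le\delta(t+\frac12)$.
- $(N_2)$ holds because $\sigma\varphi\,(\mathcal E_t+q\mathcal B(b))\subset\mathcal I_t+\mathcal E_t$ by (16), and $Z_t$ satisfies $(N_2)$.
- $(N_3)$ follows from (15) and Lemma 4, applied to $\sigma$.
- $(N_4)$ is inherited, since the error class has only grown.

By (13) and the induction hypothesis, the near node succeeds. Multiply its relation (12) by $\varphi$ and use (16). We obtain
$$\varphi\in\mathcal I((t',t])+\mathcal E_t+\mathcal P(\ell+b/4,\,b). \tag{17}$$

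*Step 3: the far node.* This node has parameters $(\ell^\beta+w,\,w,\,a,\,dj)$. It keeps $\Sigma$, the $q_s$ and $Z_t$. By (7), its error class is
$$\mathcal E_t'=\mathcal E_t+\mathcal P(\ell^\beta+w,\,w),$$
and this class contains both $\mathcal P(\ell+b/4,b)$ and $\xi\mathcal B(w)$. Conditions $(N_1)$ and $(N_2)$ are inherited.

For $(N_3)$, Lemma 4 gives $\nu\in\mathcal B(a)$ with $\nu Z^2-1\in\mathcal E_t$. Then $\nu\sigma\in\mathcal I_{t'}\cap\mathcal B(a)$ and
$$1-\nu\sigma=(1-\nu Z^2)-\nu\xi/v\in\mathcal E_t' .$$

For $(N_4)$, let $W\subset(t',t]$ and
$$\mathcal L=\mathcal I(W)+\mathcal E_t+\mathcal P(\ell+b/4,b).$$
This class has rank at most $|W|/d<k$, and it contains $\varphi$ by (17). By Lemma 5, the class $\mathcal I(W)+\mathcal E'_t$, which contains $\mathcal L+\xi\mathcal B(w)$, has rank at most $|W|/(dj)$.

By (13) and the induction hypothesis, the far node succeeds. Its relation (12) is (14).

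Finally, the constants do not accumulate from block to block. The previous block is used only to produce $p$ in (8), and $p$ does not occur in $v$, $\sigma$ or $\delta$. So the constants of the two new nodes are bounded in terms of those of the given node. At most $1+2(2^i-1)<2^{i+1}$ variables are added at any time. □

**Proof of Theorem 3.** Choose $h$ with $1/\rho_h<1/\rho+\epsilon$, and put $b=(2N/c_h)^{1/\rho_h}$. Consider the node with
$$\ell=0,\quad a=d=1,\quad\Sigma=\emptyset,\quad Z_t=1,\quad t_0=0,\quad t_1=N .$$
Here $\mathcal E_t=\{0\}$ and $\mathcal I_0$ contains every polynomial, so $(N_1)$–$(N_4)$ hold. By Proposition 2 and (7), there is $p\in\mathcal P(2b,0)$ with $1+p\in\mathcal I_N$.

At time $N+1$, add one last variable of level $2b$, with $Z=1$ and $v=1/(4\tau)$. The total number of variables is $O(N)$, their levels depend only on $h$ and $N$, and $\kappa$ depends only on $h$.

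The last vector $e$ is orthogonal to $\widehat x$. Hence $\|\widehat x-x^*\|\ge v$ and $\|\Xi(\widehat x)\|\ge v$. Also
$$r=\tau^{-4\kappa b}/4=\exp\big(-O(N^{1/\rho_h}\log N)\big).$$
Lemma 3 and a dilation by $4$ give all the assertions for large $N$. □

**Remark 2.** The hard maps are polynomial, and the proof of Lemma 3 shows that $D$ is a small smooth perturbation of a Euclidean ball. However, $D$ depends on the method. Theorem 3 makes no claim about one fixed known domain, about a fixed dimension, or about randomized methods.

## 4. Conclusion

For holomorphic equations with a bounded convex invariant neighborhood and a small closed convex invariant set containing the starting point, $F$ and $F'$ suffice to reach residual $\varepsilon$ in $O(\log^\rho(1/\varepsilon))$ evaluations, where $\rho^3=\rho+1$. No Lipschitz or invertibility condition is needed. No deterministic method that is not given the invariant sets achieves a smaller exponent uniformly in the dimension. We have not tried to make the constants practical. It remains open whether the $\epsilon$ in Theorem 3 can be removed, and what the optimal rate is without $(A_3)$.
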